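# Template learning from grey-level samples is PSPACE-hard for completely stable cellular neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract** The computational complexity of supervised learning is studied for continuous-time Cellular Neural Networks (CNNs) with symmetric 3×3 templates, which have 11 adjustable coefficients. A sample prescribes a grey-level input, an initial state and a bipolar steady-state output. It is proved that deciding whether a set of at most 275 samples can be realised is PSPACE-hard, and that finding the coefficients is PSPACE-hard even when they are known to exist. A promise version of the decision problem, with bounds on coefficients, margin and settling time, is PSPACE-complete. The proof shows that *every* rational symmetric feedback template with self-feedback larger than the leak and with couplings in two directions has a PSPACE-hard steady-state output, when combined with a large central input coefficient. These are worst-case results: the array grows with the instance, and inputs and initial states are given to polynomially many binary digits.

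**Key words** Cellular neural networks · Global learning · Recurrent perceptron learning algorithm · Computational complexity

## 1 Introduction

A Cellular Neural Network (CNN) consists of identical first-order cells on a rectangular grid (Chua and Yang 1988). For neighborhood size 1, with the leak normalised to 1, the state of cell \(i\) obeys

\[
\dot x_i=-x_i+\sum_{k\in\{-1,0,1\}^2}\big(a(k)\,y_{i+k}+b(k)\,u_{i+k}\big)+I, \tag{1}
\]

\[
y_i=f(x_i)=\tfrac12\big(|x_i+1|-|x_i-1|\big). \tag{2}
\]

Here \(u_i\in[-1,1]\) is a constant input, and \(y=u=0\) outside the array. The templates are symmetric, so the network is completely stable. The values of \(a(k)\) at \(\pm(1,1)\), \(\pm(1,0)\), \(\pm(1,-1)\), \(\pm(0,1)\) and \((0,0)\) are denoted by \(a_1,\dots,a_5\), and similarly for \(b\). Whatever the size of the array, the network is thus described by

\[
w=[a_1\ \cdots\ a_5\ \ b_1\ \cdots\ b_5\ \ I]^T\in\mathbb R^{11}.
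\]

Making given patterns into equilibrium outputs amounts to solving linear inequalities in \(w\) (Zou et al. 1990). *Global learning*, in the terminology of Nossek (1996), also requires that these patterns be reached from given initial states. It has been approached by backpropagation through time (Schuler et al. 1992), by genetic search (Kozek et al. 1993), and by the Recurrent Perceptron Learning Algorithm (RPLA) of Güzeliş et al. (1999). The RPLA becomes the perceptron rule when the cells are uncoupled, and its finite convergence for coupled cells was proved under additional conditions. The question behind this work is whether global learning can be made as tractable as perceptron learning.

The classical hardness theorems do not answer this question. Training a three-node feedforward network is NP-hard (Blum and Rivest 1992), also with a piecewise-linear output function, but it is polynomial when the input dimension is fixed (DasGupta et al. 1995). For discrete-time CNNs, Magnussen et al. (1993) conjectured that the feasibility of a learning task is NP-complete. Chua et al. (1993) obtained Turing universality for CNN architectures through the Game of Life, which does not concern a single convergent layer of the form of Eq. 1.

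Two results are closer. Šíma and Orponen (2003) showed that symmetric continuous-time Hopfield networks with saturated-linear units can simulate polynomial-space computations. Their wiring and weights are designed for the computation, a freedom which a CNN does not have. Kawamura (2010) constructed a Lipschitz differential equation with a polynomial-time computable right-hand side and a PSPACE-complete solution. Two of his ideas are used below: a hierarchy of amplitudes keeps the feedback weak, and a quantified formula is evaluated level by level, with intermediate results cancelling themselves. In his equation the timing signals are supplied by the right-hand side. Here they must be generated by an autonomous lattice with prescribed weights.

This paper shows that global learning of the 11 coefficients from grey-level samples is PSPACE-hard, even for training sets which are known to be realisable. Consequently, unless P = PSPACE, no digital algorithm learns all realisable training sets in polynomial time, whether it is based on the RPLA or not. The main step is that every rational feedback template with \(a_5>1\) and two coupled directions can evaluate quantified Boolean formulas, programmed only through the input and the initial state. This includes the positive four-neighbor templates, which offer neither inhibition nor crossing connections.

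Section 2 formulates the learning problem and states the results. Formulas are evaluated by planar cascades of integrators in Sect. 3, and these cascades are embedded in CNNs in Sect. 4. The hardness of learning is derived in Sect. 5.

## 2 Supervised learning of steady-state outputs

Equation 1 can be written as

\[
\dot x_i=-(x_i-y_i)+h_i(y),\qquad h_i(y):=\sum_k\big(a(k)y_{i+k}+b(k)u_{i+k}\big)+I-y_i. \tag{3}
\]

The function \(h_i\) is called the *drive* of cell \(i\).

A *sample* is a triple \((u,x(0),d)\) with rational entries \(u_i\in[-1,1]\), \(x_i(0)\in[-2,2]\) and \(d_i\in\{-1,1\}\). A *training set* is a finite set of samples on one array, written in binary. A vector \(w\in\mathbb R^{11}\) is a *solution* if \(y(t)\to d\) for each sample.

For a positive integer \(p\), always given in unary, \(w\) is a *\(p\)-solution* if:

- its entries are multiples of \(2^{-p}\) of modulus at most \(p\), and \(a_5>1\);
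- for each sample, \(d_ix_i(t)\ge 1+2^{-p}\) for all cells and all \(t\ge p\).

Throughout, \(\Psi\) is a closed prenex quantified Boolean formula whose clauses have three literals. Deciding its truth is PSPACE-complete (Stockmeyer and Meyer 1973).

**Theorem 1** *From \(\Psi\) one can compute in polynomial time an integer \(p\), an affine function on \(\mathbb R^{11}\), and training sets \(T,T'\) of at most 275 samples each, such that:*

*(a) If \(\Psi\) is true, \(T\) has a \(p\)-solution. If \(\Psi\) is false, \(T\) has no solution in \(\mathbb R^{11}\).*

*(b) \(T'\) always has a \(p\)-solution. At every solution of \(T'\), the affine function is negative if \(\Psi\) is true and positive if \(\Psi\) is false.*

*Conversely, whenever a training set has a \(p\)-solution, a solution can be found in polynomial space. Distinguishing training sets with a \(p\)-solution from those with no solution is PSPACE-complete.*

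**Theorem 2** *Fix a rational \(w\) with \(a_5>1\) and with at least two of \(a_1,\dots,a_4\) nonzero. Assume \(b_1=\dots=b_4=I=0\) and \(b_5\ge2K\), where*

\[
K:=4\big(a_5+2|a_1|+2|a_2|+2|a_3|+2|a_4|\big).
\]

*From \(\Psi\) one can compute in polynomial time an array, an input, an initial state, a cell \(o\), and the steady-state outputs of all cells other than \(o\). The output is constant and bipolar after a polynomially bounded time, and \(y_o(\infty)=1\) if and only if \(\Psi\) is true.*

For comparison, let \(a_1=\dots=a_4=0\) and \(a_5>1\). Then the final output of a cell is the sign of its initial drive, or its initial output if that drive is zero. Learning within this class is therefore a linear programming problem.

**Lemma 1** *Let \(d\) be bipolar. If \(y(t)\to d\), then \(d_ih_i(d)\ge0\) for all \(i\). Conversely, these inequalities make the region \(\{x:d_ix_i\ge1\text{ for all }i\}\) invariant.*

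*Proof* If \(y\to d\), then Eq. 3 gives \(x_i\to d_i+h_i(d)\), and \(f\) must map this limit to \(d_i\). Conversely, in the stated region the state moves along a segment towards \(d+h(d)\), which lies in the region. ∎

A number is called *moderate* if its modulus is at most \(2^P\), where \(P\) is a fixed polynomial in the length of the data at hand. The notation \(z_+=\max(z,0)\) and \((Jz)(t)=\int_0^tz\) is used, and all norms are maximum norms.

## 3 Evaluation of formulas by planar cascades

Put \(L=56\). A *cascade* has a finite set of nodes in \(\mathbb Z^2\). The *level* of a point is the sum of its coordinates. A node \(v\) may receive links from \(v-(1,0)\) and \(v-(0,1)\), and it carries a signal on \([0,1]\) determined by

\[
Z_v^{(L)}=\beta_v+\sum_{v'\to v}\rho_{v'v}(Z_{v'}). \tag{4}
\]

Each \(\rho_{v'v}\) is a sum of at most two terms, each of the form \(\max(z-\theta,0)\) or \(\min(z-\theta,0)\). The biases \(\beta_v\), the thresholds \(\theta\) and the initial values \(Z_v^{(j)}(0)\), \(j<L\), are free. One node, the output, has a higher level than all the others. The *value* of the cascade is

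\[
V=\int_0^1\big(Z_{\rm out}(t)\big)_+\,dt .
\]

All links are nondecreasing, and the identity \(\max(z,0)+\min(z,0)\) is one of them. Multiplying all free constants by a positive number multiplies all signals by that number.

**Proposition 1** *From \(\Psi\) one can compute in polynomial time a cascade with rational constants such that \(V\le1\) if \(\Psi\) is false and \(V\ge3\) if \(\Psi\) is true.*

Three lemmas are needed for the proof.

**Lemma 2** *If functions satisfy Eq. 4 almost everywhere up to an error \(\eta\), and satisfy the initial conditions up to \(\eta\), then they are within \(110\eta\) of the signals.*

*Proof* As a first-order system, Eq. 4 has Lipschitz constant at most 4. Gronwall's inequality gives the bound \(2e^4\eta\). ∎

In particular, real constants may be used in a construction and rounded at its end, provided that their digits are computable in polynomial time.

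### 3.1 Oscillators

For \(m\) a positive multiple of 4, let

\[
E_m(t)=\gamma_m\sum_{j\ge0}\frac{(-1)^j\cos 2\pi(2j+1)t}{(2j+1)^{m+1}},\qquad \gamma_m=\frac4{\pi(2\pi)^m}.
\]

This is the Euler spline with \(E_m^{(m)}(t)=\operatorname{sgn}\cos2\pi t\). Its polynomial pieces have rational coefficients, and

\[
|E_m(t)/\gamma_m-\cos2\pi t|\le3^{-m}. \tag{5}
\]

Write \(E=E_L\) and \(\theta_*=E(1/8)\). The function \(E\) is even, and \(E(1/2-t)=-E(t)\). The series and the inequality \(|\sin jt|\le j|\sin t|\) show that \(E'<0\) on \((0,1/2)\). Hence

\[
\operatorname{sgn}\big(|E(t)|-\theta_*\big)=\operatorname{sgn}\cos4\pi t. \tag{6}
\]

Doubling the number of oscillations by folding is a familiar device (see, e.g., Telgarsky 2016). Equation 6 provides a folding which restores the same waveform after \(L\) integrations.

**Lemma 3** *Let \(N\ge1\) be an integer, \(\phi\in\{0,\pm\frac14,\frac12\}\) and \(A,\eta>0\). Let \(H\) be the least integer with \(2^H\ge8N\). One can compute in polynomial time a cascade on the triangle \(\{v-(i,j):i,j\ge0,\ i+j\le H\}\) whose signal at the apex \(v\) is within \(\eta\) of \(A\,E(Nt+\phi)\).*

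*Proof* For \(0\le k\le H\) put \(N_k=2^{k-H}N\) and \(\zeta_k(t)=E(2^{k-H}(Nt+\phi))\). On \([0,1]\) the argument of \(E\) in \(\zeta_0\) has modulus less than \(1/4\). Together with Eq. 6 this gives

\[
\zeta_0^{(L)}=N_0^L,\qquad \zeta_{k+1}^{(L)}=N_{k+1}^L\operatorname{sgn}(|\zeta_k|-\theta_*).
\]

For \(\varepsilon>0\), replace \(\operatorname{sgn}(|z|-\theta_*)\) by

\[
g(z)=\frac2\varepsilon\min\big(\varepsilon,(|z|-\theta_*)_+\big)-1 .
\]

Keep the initial values, and call the resulting functions \(\tilde\zeta_k\).

The function \(E\) crosses \(\pm\theta_*\) transversally, and \(N_k>1/16\). So for every \(r>0\), the set where \(\big||\zeta_k|-\theta_*\big|\le r\) has measure at most an absolute constant times \(r\). The errors \(e_k=\|\tilde\zeta_k-\zeta_k\|\) therefore satisfy

\[
e_0=0,\qquad e_{k+1}\le C_0N^L(e_k+\varepsilon)
\]

with an absolute constant \(C_0\). An \(\varepsilon\) with polynomially many digits makes \(Ae_H\le\eta\).

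Define amplitudes by \(A_H=A\) and \(A_{k+1}=A_k\varepsilon/(2N_{k+1}^L)\). Along the \(k\)th level of the triangle, let the nodes carry \(A_k\tilde\zeta_k\) and \(-A_k\tilde\zeta_k\) alternately. Level 0 needs only biases. Every other node has one parent of each sign. The link function

\[
\rho(z)=\max(z-A_k\theta_*,0)+\min\big(z+A_k(\theta_*+\varepsilon),0\big)
\]

satisfies

\[
\rho(A_kz)+\rho(-A_kz)-A_k\varepsilon/2=(A_k\varepsilon/2)\,g(z).
\]

Thus a positive node of level \(k+1\) is obtained with two links \(\rho\) and bias \(-A_k\varepsilon/2\). A negative node is obtained with two links \(-\rho(-z)\), which are also admissible, and the opposite bias. ∎

### 3.2 A chain of gates

A smooth 1-periodic function depending on \(\Psi\) is called a *clock* if it and its first \(L\) derivatives can be approximated within any \(\eta\) by trigonometric polynomials, computed in time polynomial in \(|\Psi|+\log(1/\eta)\). Frequencies are written in binary, so they may be exponentially large.

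Put \(\ell=2L\). Given clocks \(c_k,\psi_k\) and rational numbers \(\theta_k\), a *chain* starts from the zero signal and continues by

\[
z_{k+1}=J^\ell(z_k+G_k),\qquad G_k=(z_k+c_k-\theta_k+\psi_k)_+-(z_k+c_k-\theta_k)_+ . \tag{7}
\]

The gate \(G_k\) equals \(\psi_k\) where \(z_k+c_k-\theta_k\ge|\psi_k|\). It vanishes where \(z_k+c_k-\theta_k\le-|\psi_k|\), and also where \(\psi_k=0\). The term \(z_k\) under \(J^\ell\) is unwanted, but it makes the recursion realisable with nondecreasing links.

**Lemma 4** *Consider a chain of polynomial length, indexed by \(0\le k<n'\). Suppose that each \(c_k\) is a multiple of a sine of positive integer frequency, and that the last one is zero. Given \(\eta>0\) and a rational quadratic polynomial, one can compute in polynomial time a cascade whose output is within \(\eta\) of \(z_{n'}\) plus that polynomial.*

*Proof* Let \(\tilde c_k\) be the sinusoid with \(\tilde c_k^{(L)}=c_k\), and let \(\tilde c_{-1}=0\). Put

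\[
Y_0=0,\qquad Y_{k+1}=J^L(z_k+G_k)+\tilde c_k .
\]

The intended signals are \(Y_k\) at \((k,k)\), \(z_k+c_k\) at \((k,k+1)\), and \(z_k+c_k+\psi_k\) at \((k+1,k)\). With \(F_k=c_k^{(L)}-\tilde c_{k-1}\), they satisfy

\[
\begin{aligned}
(z_k+c_k)^{(L)}&=Y_k+F_k,\\
(z_k+c_k+\psi_k)^{(L)}&=Y_k+F_k+\psi_k^{(L)},\\
Y_{k+1}^{(L)}&=\theta_k+\max(z_k+c_k+\psi_k-\theta_k,0)+\min(z_k+c_k-\theta_k,0).
\end{aligned}
\]

Their initial values depend only on the clocks. The output node \((n'+1,n')\) integrates \(Y_{n'}\), and the quadratic polynomial is added through its initial values. It remains to supply \(F_k+\psi_k^{(L)}\) at \((k+1,k-1)\) and \(F_k\) at \((k-1,k+1)\).

Approximate these functions by sums of terms \(A\cos2\pi(Nt+\phi)\), with \(A,N,\phi\) as in Lemma 3. Constant terms are moved to the biases. Let \(H\) bound the heights of the corresponding triangles, and let \(D>H\) be an integer.

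The terms for \((k+1,k-1)\) are collected along a line of identity links with first coordinate \(k+1\), which ends at that node. Number the terms of all these lines by \(j=1,2,\dots\), in order of increasing \(k\). If term \(j\) belongs to line \(k+1\), give it a triangle with apex \((k,-D-j(H+1))\), and join the apex to the line by an identity link. Each line begins beside its most distant apex. Distinct triangles have disjoint ranges of the second coordinate. Each triangle lies beyond the beginnings of the earlier lines, and has smaller first coordinates than the other lines. So there are no overlaps.

The terms for the nodes \((k-1,k+1)\) are arranged in the same way with the coordinates exchanged. The two arrangements are disjoint because \(D>H\).

Suppose that an apex is \(r\ge D\) links from the end of its line, and put \(m=(r+1)L\). By Lemma 3, let it approximate \(AN^{rL}E(Nt+\phi)/\gamma_m\). This is the \(rL\)th derivative of \(AE_m(Nt+\phi)/\gamma_m\). Take the appropriate sums of such derivatives as the intended signals along the line, and use their initial values. By Eq. 5, each term arrives at the end with an error of at most \(3^{-DL}A\).

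All errors in Eq. 4 can thus be made smaller than \(\eta/110\), with polynomial \(D\) and polynomially many digits. Lemma 2 completes the proof. ∎

### 3.3 Proof of Proposition 1

*Step 1: a linear form.* The usual passage to quantified subset sum is made (cf. Travers 2006). For each clause add two innermost existential variables, and require that these and the three literals sum to 3. Multiply the \(j\)th equation by \(10^j\) and add. The resulting equation holds exactly when all the individual ones do. One more innermost universal variable turns it into an inequality. Thus \(\Psi\) is equivalent to

\[
\mathsf Q_{n-1}\xi_{n-1}\cdots\mathsf Q_0\xi_0:\quad P(\xi):=(-1)^{\xi_0}\Big(g_0+\sum_{j=1}^{n-1}g_j\xi_j\Big)\ge0,
\]

where \(\xi_j\in\{0,1\}\), \(\mathsf Q_0=\forall\), and the \(g_j\) are moderate integers.

*Step 2: pulses and blocks.* The classical construction of a smooth bump by infinite convolution is used. Let \(\Lambda\) be the density of a sum of independent uniform variables, of which \(2^j\) range over \([-4^{-j-2},4^{-j-2}]\) for each \(j\ge1\). It is supported in \([-\frac1{16},\frac1{16}]\). Its Fourier transform at frequency \(r\) is

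\[
\prod_{j\ge1}\Big(\frac{\sin(2\pi4^{-j-2}r)}{2\pi4^{-j-2}r}\Big)^{2^j}.
\]

The tail of this product converges geometrically. For large \(|r|\), the factor with \(2\le2\pi4^{-j-2}|r|<8\) bounds the product by \(\exp(-c\sqrt{|r|})\), where \(c>0\) is absolute. Hence \(\Lambda\) is smooth, and its derivatives of polynomial order are moderate.

Put \(M=n\ell\) and

\[
\Phi=\Lambda*\Big(\frac{s^M}{M!}\mathbf 1_{[1/8,\,7/8]}\Big),\qquad \Pi(s)=2\sum_{i\in\mathbb Z}\Lambda(s-i-\tfrac12).
\]

Then \(\Phi\) is supported in \([\frac1{16},\frac{15}{16}]\), and \(\Phi^{(M)}=1\) on \([\frac3{16},\frac{13}{16}]\). Choose moderate integers \(C\) and \(q\), with \(q\) even, such that

\[
C\ge\Big(1+\|\Pi\|+\sum_j|g_j|\Big)\max_{i\le M+\ell}\|\Phi^{(i)}\|,\qquad q>32(C^2+M+\ell).
\]

For \(0\le k\le n\), divide \([0,1]\) into *\(k\)-blocks* of length \(\lambda_k=q^{k-n}\). The middle half of a block is its *window*. Put \(\xi_j(t)=\lfloor t/\lambda_j\rfloor\bmod2\). A \(k\)-block fixes \(\xi_k,\dots,\xi_{n-1}\). It is called *true* if the formula obtained by quantifying the remaining variables is true.

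A chain with gates indexed by \(-n\le k<n\) will be constructed, together with positive numbers \(\mu_k\), so that for \(0\le k\le n\):

(i) \(\|J^iz_k\|\le2C\mu_k\lambda_k^i\) for \(0\le i\le(n-k)\ell\);

(ii) \(z_k-\theta_k\ge\mu_k/4\) on the windows of true \(k\)-blocks, and \(z_k-\theta_k\le-\mu_k/4\) on those of false ones.

*Step 3: loading the form.* Let \(\Theta(t)=\sum_m(-1)^m\Phi^{(M)}(t/\lambda_0-m)\). For \(0\le j<n\) take

\[
\psi_{j-n}=g_j\Theta^{((n-j)\ell)} .
\]

For \(j=0\) take \(c_{-n}=0\) and \(\theta_{-n}=-\Gamma\). For \(j\ge1\) take \(c_{j-n}=-\Gamma\sin(\pi t/\lambda_j)\) and \(\theta_{j-n}=0\).

The signals in this part of the chain are bounded by \(\sum_j\|\psi_{j-n}\|\), independently of \(\Gamma\). On the support of \(\Theta\) the sines have modulus at least \(\lambda_0/8\). A large moderate \(\Gamma\) therefore gives \(G_{-n}=\psi_{-n}\), and \(G_{j-n}=\xi_j(t)\psi_{j-n}\) for \(j\ge1\).

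Each pulse is supported inside its 0-block. Integration shows that on the \(m\)th 0-block

\[
z_0=P(\xi(t))\,\Phi^{(M)}(t/\lambda_0-m).
\]

This gives (i) and (ii) for \(k=0\), with \(\mu_0=1\) and \(\theta_0=-1/2\).

*Step 4: removing a quantifier.* Suppose that (i) and (ii) hold for some \(k<n\). Let \(s\in[0,1]\) be the relative position in a \((k+1)\)-block. Put \(\delta=2/q\) and

\[
\nabla F(s)=\frac{F(s)-F(s-\delta)}\delta,\qquad UF(s)=\frac1\delta\int_{s-\delta}^sF .
\]

Note that \((M+\ell)\delta<1/16\) and \(\nabla^i\Phi=U^i\Phi^{(i)}\). Take \(c_k=0\) and

\[
\psi_k=\frac{\mu_k}{4C}\,(\nabla^{M+\ell}\Phi)(s)\,\Pi(qs).
\]

This function is supported in the windows of the \(k\)-blocks, and \(|\psi_k|\le\mu_k/4\). By (ii), \(G_k\) equals \(\psi_k\) on true \(k\)-blocks and vanishes on false ones.

Inside one \((k+1)\)-block, the truth values of the \(k\)-blocks alternate between two values \(v_0,v_1\in\{0,1\}\), corresponding to \(\xi_k=0,1\). Let \(W(s)\) be \(\Pi(qs)\) with the pulses of the false blocks deleted. It is \(\delta\)-periodic with mean \(v_0+v_1\). Multiplication by \(W\) commutes with \(\nabla\), so

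\[
G_k=\frac{\mu_k}{4C}\nabla^{M+\ell}(W\Phi).
\]

Integration in \(s\) turns \(\nabla\) into \(U\). Hence

\[
J^iG_k=\frac{\mu_k}{4C}\,\lambda_{k+1}^i\,U^i\big(W\,\nabla^{M+\ell-i}\Phi\big),\qquad 0\le i\le M+\ell. \tag{8}
\]

All these functions vanish near both ends of the block, so different blocks do not interact.

Put \(\mu_{k+1}=\mu_k\lambda_{k+1}^\ell/(4C)\). Equation 8 gives \(\|J^{\ell+i}G_k\|\le C\mu_{k+1}\lambda_{k+1}^i\) for \(i\le M\). On the window of the \((k+1)\)-block it gives exactly \(J^\ell G_k=\mu_{k+1}(v_0+v_1)\), because \(\nabla^M\Phi=1\) at all points entering the average. By (i), the unwanted term in Eq. 7 satisfies

\[
\|J^{\ell+i}z_k\|\le8C^2q^{-\ell}\mu_{k+1}\lambda_{k+1}^i\le\tfrac14\mu_{k+1}\lambda_{k+1}^i,\qquad 0\le i\le(n-k-1)\ell .
\]

Thus (i) and (ii) hold for \(k+1\), with \(\theta_{k+1}=\mu_{k+1}/2\) if \(\mathsf Q_k=\exists\), and \(\theta_{k+1}=3\mu_{k+1}/2\) if \(\mathsf Q_k=\forall\).

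*Step 5: the cascade.* Each \(\psi_k\) is a product of at most two periodic functions with moderate integer fundamental frequencies. The Fourier coefficients of each factor are elementary expressions multiplied by values of the Fourier transform of \(\Lambda\). By the decay in Step 2, polynomially many harmonics of each factor suffice for accuracy \(\eta\), also for the first \(L\) derivatives. So the \(\psi_k\) are clocks.

By (i), \(|z_n-\theta_n|\le4C\mu_n\). Consider

\[
z_n-\theta_n-64C\mu_n(t-\tfrac12)^2 .
\]

If \(\Psi\) is false, this function is nowhere positive on \([0,1]\). If \(\Psi\) is true, it is at least \(\mu_n/8\) for \(|t-\frac12|\le1/(32C)\), so its positive part has integral at least \(\mu_n/(128C)\). By Lemma 4 and rounding, it is produced within \(\mu_n/(512C)\) by a rational cascade. Multiplying all constants by \(512C/\mu_n\) proves the proposition. ∎

## 4 Realisation of cascades by a fixed template

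In learning, the weights can be prescribed only approximately. The embedding is therefore proved for the slightly more general system

\[
\dot x_i=-\kappa(x_i-y_i)+\tilde h_i(y),\qquad 0<\kappa\le64, \tag{9}
\]

where \(\tilde h\) is the drive of a perturbed weight vector \(\tilde w\).

**Proposition 2** *Fix \(w^*\) as in Theorem 2, with drive \(h^*\). Given a rational cascade with value \(V\) and an integer \(Q\ge1\), one can compute in polynomial time:*

- *an array, an input, a cell \(o\) and signs \(d_i\) for \(i\ne o\);*
- *a pattern \(\bar y\) with \(h_o^*(\bar y)=0\), and a rational number \(\omega\in(0,Q^{-2}]\);*
- *three initial states \(x^{(\nu)}\), \(\nu=0,1,2\), with entries in \([-2,2]\).*

*They have the following property. Let \(\|\tilde w-w^*\|\le Q\omega\), let the feedback coefficients of \(\tilde w\) vanish wherever those of \(w^*\) do, and put*

\[
R=\frac{\tilde h_o(\bar y)}{(\tilde a_5-1)\,\omega}. \tag{10}
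\]

*If \(|V-\nu+R|\ge1/4\), then the output of Eq. 9 started at \(x^{(\nu)}\) is constantly \(d\) after a polynomially bounded time, where \(d_o=\operatorname{sgn}(V-\nu+R)\). Moreover, all \(d_i\tilde h_i(d)\) exceed a positive constant depending only on \(w^*\).*

The cascade will run at very small amplitude during a short time \(\tau\). Its cells are then driven into saturation by their neighbors, and the cell \(o\) alone amplifies the result.

*Proof.*

*Step 1: a sublattice.* Choose two offsets \(e,e'\) with nonzero feedback weights \(\alpha,\alpha'\) as follows.

- If both diagonals are coupled, take \((1,1)\) and \((1,-1)\).
- If exactly one diagonal is coupled, take it and a coupled axis direction at \(45^\circ\) to it.
- Otherwise take \((1,0)\) and \((0,1)\).

Order them so that \(|\alpha|\le|\alpha'|\), and write \((r,r')\) for the cell \(re+r'e'\). In each case, distinct cells of this lattice can be coupled only at the offsets \(\pm(1,0)\), \(\pm(0,1)\) and \(\pm(1,-1)\). The last weight, \(\gamma\), joins cells of the same level and may be zero.

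*Step 2: a drawing.* Measure lengths in units of 8 cells. Represent a point \((m,m')\) of the cascade plane by \(P=m(6,1)+m'(2,5)\). Draw a *stem* from \(P-(1,0)\) to \(P\). Then draw a route consisting of:

- the segment from \(P\) to \(P+(2,0)\);
- the boundary of the unit square with opposite corners \(P+(2,0)\) and \(P+(3,1)\);
- the segment from \(P+(3,1)\) to \(P+(5,1)\).

Draw also the route obtained by exchanging the coordinates relative to \(P\). The two routes end at the beginnings of the stems of \((m+1,m')\) and \((m,m'+1)\).

Relative to \(P\), the coordinate difference lies in \((0,4)\) inside the first route and in \((-4,0)\) inside the second. For points \(P\) on the same level it differs by multiples of 8. Hence routes meet only at their ends.

In each square, call the midpoints of the two sides leaving its lowest corner *sites*. Removing the sites splits the drawing into trees. Each tree has one stem, four incoming branches and four outgoing branches. Its incoming and outgoing sites are \(7\cdot8=L\) levels apart.

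The following cells are called *live*:

- the trees of the nodes of the cascade;
- one site on the appropriate route for each term of each link;
- one further site after the output tree, on a side parallel to \(e\), representing \(\max(Z_{\rm out},0)\);
- the cell \(o\) which follows this last site.

Translate the drawing so that all live cells have level at least 3. Take a rectangular array containing them and their neighbors.

Since \(f\) is odd, the signs of individual states may be changed. Do so at each lattice cell where \((\operatorname{sgn}\alpha)^r(\operatorname{sgn}\alpha')^{r'}\) differs from its value at \(o\). It may thus be assumed that \(0<\alpha\le\alpha'\). The weight \(\gamma\) at most changes sign.

*Step 3: the ideal dynamics.* On the live cells consider

\[
X_i'=\beta_i+\sum_{j\in\{i-e,\,i-e'\},\ j\text{ live}}\sigma_j(X_j). \tag{11}
\]

At a site, \(\sigma_j\) is \(\max(\cdot,0)\) or \(\min(\cdot,0)\), according to its term. Elsewhere it is the identity.

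In the tree of a node \(v\), select one of the four incoming paths. Consider the cells on that path, on the stem and on the outgoing branches. Give such a cell the initial value \(Z_v^{(j)}(0)\) if it lies \(j\) levels before the outgoing sites. The other cells of the tree start at 0. The first cell of the selected path has bias \(\beta_v\), and all other biases are 0. An outgoing site with threshold \(\theta\) starts at \(Z_v(0)-\theta\), and \(o\) starts at \(-\nu\). By linearity and induction on the level, each such site carries \(Z_v-\theta\). Therefore

\[
X_o(1)=V-\nu .
\]

*Step 4: the surrounding cells.* Each cell \(i\ne o\) now receives a sign \(s_i\), and each non-live cell is declared *fixed* or *flipping*. Three properties are required.

(A) A live site has \(s_i=-1\) if its function is max, and \(s_i=1\) if it is min.

(B) If a live cell \(i\) and a flipping cell \(j\) are coupled with a nonzero weight \(a_{ij}\), then \(i\ne o\) and \(s_ia_{ij}s_j<0\).

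(C) Every live cell other than \(o\) has a flipping neighbor at one of the offsets \(\pm e,\pm e'\).

To begin with, let all non-live lattice cells flip, and fix the cells outside the lattice. If \(\gamma\ge0\), put \(s=1\) on live cells and \(s=-1\) on flipping cells. If \(\gamma<0\), put \(s=(-1)^{r+r'}\) on both. Signs of fixed cells are arbitrary. The inequality in (B) holds, and (C) holds because the drawing has degree at most 3.

Around each live site use local coordinates, measured in cells, in which the site is \((0,0)\) and its side runs along the first axis. Fix the cells \((-2,1)\), \((-1,-1)\), \((0,1)\) and \((1,-1)\). The live cells \((-2,0),\dots,(1,0)\) each keep the neighbor on their other side, so (C) survives.

The only flipping cells which can now be coupled to \((-1,0)\) or \((0,0)\) are \((-1,1)\) and \((0,-1)\). These two are coupled to no other live cell. The four signs can therefore be reversed together, which achieves (A). Finally, fix the non-live cells among the six lattice neighbors of \(o\). The last site keeps its neighbor \((0,-1)\). Now (A)–(C) all hold.

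For \(|X|\le2\), the function \(f(s_i+X)-s_i\) is \(\max(X,0)\) if \(s_i=-1\), and \(\min(X,0)\) if \(s_i=1\). The tree cells can be given these functions too. Take a moderate bound \(C'\) for all \(|X_i|\) on \([0,1]\). At each tree cell replace \(X_i\) by \(X_i-s_iC'\), and add \(s_iC'\) to the biases of its successors. Equation 11 then holds with \(\sigma_i\) determined by \(s_i\) for every live \(i\ne o\). The signal \(X_o\) is unchanged, and \(\beta_o=0\).

*Step 5: the input and the initial state.* Below, \(O(\cdot)\) hides moderate factors independent of \(\tau\), \(\kappa\) and \(\tilde w\). All requirements on \(\tau\) are met by a small power of \(1/2\) with polynomially many digits.

For a live cell \(i=(r,r')\) put \(\omega_i=\alpha^r\alpha'^{\,r'}\tau^{r+r'}\), and put \(\omega=\omega_o\). Since \(o\) has the highest level, \(\omega=O(\omega_i)\). Also \(\omega_i=O(\tau^3)\). Let \(\bar y_o=0\) and \(\bar y_i=s_i\) otherwise. Make the following choices.

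| Cell | \(x_i(0)\) | \(h_i^*(\bar y)\) |
|---|---|---|
| live | \(\bar y_i+\omega_iX_i(0)\) | \(\omega_i\beta_i/\tau\) |
| fixed | \(s_i\) | \(s_iK\) |
| flipping | \(s_i(1+K\tau)\) | \(-s_iK\) |

The last column determines the input, and \(|u_i|\le1\) because \(b_5\ge2K\). For every output pattern \(y\),

\[
|\tilde h_i(y)-h_i^*(y)|\le19Q\omega,\qquad |\tilde h_i(y)-h_i^*(\bar y)|<K/2 .
\]

Hence fixed cells keep their outputs forever. At a flipping cell, \(s_jx_j\) decreases at rate at least \(K/2\) until the output is \(-s_j\), and the output then stays there. So \(D_j:=|y_j-s_j|\) increases monotonically to 2.

Up to time \(2\tau\), all states are within \(O(\tau)\) of \(\bar y\). A flipping cell therefore satisfies

\[
s_jx_j(\tau t)=1+K\tau(1-t)+O(\tau^2),\qquad 0\le t\le2 .
\]

With \(\delta=\tau^{1/3}\), it follows that

\[
D_j(\tau t)=0\quad(t\le1-\delta),\qquad D_j(\tau t)\ge\tau\delta\quad(t\ge1+\delta). \tag{12}
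\]

*Step 6: the computation.* For live cells put \(\tilde X_i(t)=(x_i(\tau t)-\bar y_i)/\omega_i\). In the equation for \(\tilde X_i\), a live neighbor \(j\) enters with coefficient \(\tau a_{ij}\omega_j/\omega_i\). This is exactly 1 for \(j=i-e\) and \(j=i-e'\), and it is \(O(\tau)\) otherwise. The leak and the self-feedback also have coefficients \(O(\tau)\), and the perturbation of the drive contributes \(O(\tau)\).

Thus, on \([0,1-\delta]\), \(\tilde X\) satisfies Eq. 11 up to \(O(\tau)(1+\|\tilde X\|)\). Equation 11 has Lipschitz constant 2, so Gronwall's inequality gives \(\tilde X=X+O(\tau)\) on that interval.

*Step 7: stopping.* Consider \(1-\delta\le t\le1+2\delta\). For live \(i\ne o\) put \(v_i=-s_i\tilde X_i\), so that \(|\sigma_i(\tilde X_i)|=(v_i)_+\). Let \(Y\) be the largest of \(|\tilde X_o|\) and all the \((v_i)_+\). By (B),

\[
|\tilde X_o'|\le O(1)(1+Y),
\]

\[
v_i'\le O(1)(1+Y)-\frac\tau{\omega_i}\sum_{j\text{ flipping}}|a_{ij}|D_j\qquad\text{whenever }v_i\ge0 .
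\]

The interval has length \(3\delta\). For small \(\tau\) it follows that \(Y=O(1)\) throughout, and that

\[
\tilde X_o(1+2\delta)=V-\nu+O(\delta). \tag{13}
\]

For \(t\ge1+\delta\), property (C) and Eq. 12 make the subtracted term at least \(\delta/\tau\) divided by a moderate number. Since \(\delta^2/\tau=\tau^{-1/3}\), every \(v_i\) is nonpositive at \(t=1+2\delta\). So at the original time \(t_1=\tau(1+2\delta)\), all live cells other than \(o\) have output \(s_i\).

*Step 8: amplification.* Return to the original time. As long as these outputs persist, all other cells coupled to \(o\) have their outputs as in \(\bar y\). Until \(o\) saturates, therefore,

\[
\dot x_o=(\tilde a_5-1)(x_o+\omega R). \tag{14}
\]

In particular \(|\dot y_o|\le K/4\). Consequently, for every flipping cell \(j\),

\[
2|y_o|\le\min\big(2,\ \tau\delta+K(t-t_1)/2\big)\le D_j .
\]

The only live cell coupled to \(o\) is the last site, with weight \(\alpha\). For any live \(i\ne o\) and the neighbor \(j\) given by (C), it follows that

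\[
s_i\tilde h_i(y)\ge\alpha D_j-\alpha|y_o|-O(\tau^2)\ge\tfrac12\alpha D_j-O(\tau^2)>0 .
\]

So none of these cells ever leaves saturation.

By Eqs. 13–14, \(x_o+\omega R\) grows exponentially from the value \(\omega(V-\nu+R+O(\delta))\). Since \(\omega R=O(\tau^3)\), the cell \(o\) saturates with the asserted sign and stays saturated. This takes at most a constant times \(\log(1/\omega)\).

The other final outputs are \(d_i=-s_i\) for flipping cells and \(d_i=s_i\) for the rest. The final values of \(d_i\tilde h_i\) are at least \(K/2\) at non-live cells, \(\alpha/2\) at live cells other than \(o\), and \((a_5^*-1)/2\) at \(o\). Undoing the sign changes of Step 2 completes the proof. ∎

*Proof of Theorem 2* Apply Proposition 2 to the cascade of Proposition 1, with \(\tilde w=w^*=w\), \(Q=\kappa=1\) and \(\nu=2\). Then \(R=0\), and the sign of \(V-2\) is the truth value of \(\Psi\). ∎

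## 5 Complexity of template learning

A learner is free to use any weight vector, and could fit a hard sample without performing the intended computation. This is prevented by a fixed number of additional samples.

From now on, \(w^*\) has \(a_1=\dots=a_4=1\), \(a_5=2\), \(b_5=80\), and all other entries zero. It satisfies the assumptions of Theorem 2 with \(K=40\). For any \(w\), let \(\hat w\) be \(w\) with \(a_5\) replaced by \(a_5-1\). The drive is linear in \(\hat w\).

**Lemma 5** *There is an absolute constant \(\varepsilon_0>0\) such that, for rational \(0<\varepsilon\le\varepsilon_0\) and any array of size at least \(5\times5\), one can compute in polynomial time 273 samples with the following properties.*

*(a) They are solved by \(w^*\), also after its threshold is changed to any \(I\) with \(|I|\le\varepsilon/2\). For these vectors, \(d_ix_i\ge1+\varepsilon/4\) after a time at most a constant times \(\log(1/\varepsilon)\).*

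*(b) Every solution \(w\in\mathbb R^{11}\) satisfies \(c:=b_5/80>1/64\) and \(\|\hat w/c-\hat w^*\|\le10\varepsilon\).*

*Proof.*

*Step 1: test samples.* Choose an interior cell, labelled 0. Outside its \(3\times3\) neighborhood, all initial states and inputs are 1. In the *base pattern*, the neighbors at the offsets \((-1,-1)\), \((-1,1)\), \((1,0)\), \((0,1)\) have \(x(0)=u=-1\), and the other four have \(x(0)=u=1\). Opposite neighbors have opposite signs, and each of the four sides of the neighborhood contains both signs.

Sixteen further patterns are obtained by choosing one neighbor and either halving its input, or reversing both its input and its initial state. Combine each of the 17 patterns with

\[
x_0(0)=s\in\{-1,1\},\qquad u_0=(m\pm\varepsilon)/80,\quad m\in\{\pm1,\pm3\}.
\]

This gives 272 *tests*. Their desired outputs are those produced by \(w^*\).

Under \(w^*\), all cells other than 0 keep their outputs, since their inputs contribute at least 40 to the drive and the other terms at most 9. The initial drive \(h_0^*\) is an even integer plus or minus \(\varepsilon\). If \(sh_0^*>0\), cell 0 keeps its output. Otherwise it moves monotonically to the opposite output, in a time logarithmic in \(1/\varepsilon\). A threshold with \(|I|\le\varepsilon/2\) changes none of this.

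*Step 2: the direction of \(\hat w\).* Let \(w\) solve the tests, and put \(\Delta=\hat w-c\hat w^*\), so that \(\Delta b_5=0\). In any test, the initial drive under \(w\) satisfies

\[
sh_0=c\,sh_0^*+\Delta a_5+sF .
\]

Here \(F\) is \(\Delta I\) plus the contribution of the eight neighbors computed with the weights \(\Delta\). It depends only on the pattern, and it equals \(\Delta I\) for the base pattern.

For each pattern and each \(s\), some test has \(sh_0^*=\varepsilon\). Its desired output is its initial output, so Lemma 1 gives

\[
|F|\le c\varepsilon+\Delta a_5 . \tag{15}
\]

Next take, for either \(s\), the base test with \(sh_0^*=-\varepsilon\). Its output must change. By Lemma 1, some cell \(j\) initially has \(y_jh_j<0\).

Suppose that \(j\ne0\). The neighborhood of \(j\) then misses an entire side of the neighborhood of 0. Reverse a neighbor of sign \(-s\) on that side. The result is a test with \(sh_0^*=2-\varepsilon>0\), whose desired output is its initial output. But \(y_jh_j\) is unchanged, which contradicts Lemma 1.

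Hence \(j=0\), and \(\Delta a_5+s\Delta I<c\varepsilon\) for both signs \(s\). Thus \(\Delta a_5<c\varepsilon\). Together with Eq. 15, this gives

\[
c>0,\qquad |\Delta a_5|\le c\varepsilon,\qquad |F|<2c\varepsilon\quad\text{for all patterns}.
\]

In particular \(|\Delta I|<2c\varepsilon\). Halving an input in direction \(k\le4\) changes \(F\) by \(\pm\Delta b_k/2\), so \(|\Delta b_k|<8c\varepsilon\). Reversing a neighbor changes \(F\) by \(\pm2(\Delta a_k+\Delta b_k)\), so \(|\Delta a_k|<10c\varepsilon\). This is the asserted bound on \(\hat w/c\).

Define \(\tilde w\) by \(\hat{\tilde w}=\hat w/c\). If \(x(t)\) solves Eq. 3 for \(w\), then \(x(t/c)\) solves the differential equation in Eq. 9 with \(\kappa=1/c\). It remains to show that \(\kappa<64\).

*Step 3: a race.* In the last sample, two adjacent interior cells, labelled 1 and 2, start at \(x_1=2\) and \(x_2=-1\). All other cells have initial state and input 1, and keep their outputs. With \(S=y_1+y_2\), choose the two remaining inputs so that

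\[
h_1^*=S-\tfrac12,\qquad h_2^*=S+\tfrac14 .
\]

The desired output is 1 everywhere. Under \(w^*\), for \(t\le\ln9\),

\[
S=\frac{e^t-1}4,\qquad x_1-1=\frac{(e^t-3)^2}{8e^t}+\frac{e^{-t}}2>0 .
\]

At \(t=\ln9\) both outputs are 1 and both drives are positive. By continuous dependence, the desired output is also reached for all sufficiently small \(|I|\). This completes (a).

Now suppose that \(\kappa\ge64\). For small \(\varepsilon_0\) one has \(|\tilde h-h^*|\le190\varepsilon\le1/32\). While \(S\le1/16\), it follows that \(\tilde h_1<-1/4\) and \(\tilde h_2<1/2\). So \(y_1\) does not increase, and \(S\) cannot reach \(1/16\) before time \(1/8\). On the other hand, \(x_1\) falls below 1 by the time \(\kappa^{-1}\ln(1+4\kappa)<1/8\).

Just before a first time with \(S=1/16\), cell 1 would therefore be in its linear region. There, almost everywhere,

\[
\dot S\le\tilde h_1+\max(\tilde h_2,0)\le-\tfrac1{16},
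\]

which is impossible. Hence \(S<1/16\) forever, and the desired output is not reached. This proves (b). ∎

*Proof of Theorem 1* Take the cascade of Proposition 1. Gronwall's inequality provides a moderate integer \(B\ge V+1\). Apply Proposition 2 with an integer \(Q\ge\max(20B,1/\varepsilon_0)\). Here \(\alpha=\alpha'=1\), so \(\omega\) is a power of \(1/2\). Let \(S_\nu^\pm\) be the sample with the constructed input, the initial state \(x^{(\nu)}\), and the desired output \(d\) completed by \(d_o=\pm1\).

Whenever \(\varepsilon\le2B\omega\), any solution of the samples of Lemma 5 satisfies the assumptions of Proposition 2 after the change of time made above. The condition on vanishing coefficients is empty for this \(w^*\).

(a) Let \(T\) consist of \(S_2^+\) and the samples of Lemma 5 with \(\varepsilon=\omega/1000\). If \(\Psi\) is true, \(w^*\) solves \(T\). For any solution, \(|\tilde h_o(\bar y)|\le190\varepsilon\) and \(\tilde a_5-1\ge1-10\varepsilon\), so \(|R|<1/4\). If \(\Psi\) is false, then \(V-2+R<-3/4\), and cell \(o\) ends at \(-1\). In that case no solution exists.

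(b) Let \(T'\) consist of \(S_0^+\), \(S_1^-\) and the samples of Lemma 5 with \(\varepsilon=2B\omega\). There is a multiple \(R_0\) of \(1/4\) with \(1/4\le V+R_0\le3/4\), and it satisfies \(|R_0|\le B\). The vector \(w^*\) with threshold \(I=\omega R_0\) has \(R=R_0\), and so it solves \(T'\).

Conversely, by Proposition 2 every solution satisfies

\[
-\tfrac14<V+R<\tfrac54 .
\]

Thus \(R<-7/4\) if \(\Psi\) is true, and \(R>-5/4\) if \(\Psi\) is false. The factor \(c\) cancels in Eq. 10, and \(a_5-1>0\). The required affine function is therefore

\[
w\mapsto h_o(\bar y)+\tfrac32\,\omega\,(a_5-1).
\]

In both parts, the exhibited solutions are dyadic with polynomially many digits. The time and drive bounds of Proposition 2, together with Lemma 5(a), make them \(p\)-solutions for a polynomial \(p\).

For the upper bound, enumerate the vectors \(w\) allowed by the first condition in the definition of a \(p\)-solution. For each vector and each sample, compute \(x(p)\) within \(2^{-p-1}\) by Euler's method. The vector field has Lipschitz constant at most \(9p+1\), and the states are bounded by \(19p+2\). Errors are amplified by at most \(e^{(9p+1)p}\), so the step counter and the working precision need only polynomially many digits.

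Accept \(w\) if, for all samples and cells, the computed \(d_ix_i(p)\) is at least \(1+2^{-p-1}\) and \(d_ih_i(d)\ge0\) holds exactly. Every \(p\)-solution is accepted. By Lemma 1, every accepted vector is a solution. This procedure uses polynomial space, and with (a) it gives PSPACE-completeness. ∎

## 6 Conclusion

Complete stability, local connections and a weight vector of dimension 11 do not make global learning tractable. For uncoupled cells with \(a_5>1\), learning is a linear programming problem. For the symmetric templates treated by the RPLA it is PSPACE-hard, even under the usual assumption of perceptron theory that a solution exists. Unless NP = PSPACE, realisability does not even have certificates of polynomial length which can be checked in polynomial time.

The constructions use grey-level inputs and initial states with exponentially small differences, and some initial states lie outside \([-1,1]\). They do not settle the complexity of learning from binary images, of learning under a fixed noise level, or of templates coupled in only one direction. The theorems concern total digital computation time, and give no lower bound on the number of RPLA updates when exact steady-state outputs are supplied at no cost.
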